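\documentclass[11pt]{article}

\usepackage{amsmath, amsthm, amssymb}
\usepackage{enumitem}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newtheorem*{remark}{Remark}

\setlist{noitemsep, topsep=1ex, parsep=1ex}
\allowdisplaybreaks

\newcommand{\gap}{\vspace{1ex}}
\newcommand{\R}{\mathcal{R}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\PP}{\mathcal{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\lplus}{\Lambda_{+}}
\newcommand{\diag}{\operatorname{Diag}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\norm}[1]{\left\Vert #1 \right\Vert}
\newcommand{\ip}[2]{\langle #1, #2 \rangle}

\title{Off-diagonal moduli, cycle sums, and fractional tours in hyperbolic systems}
\author{Claude}
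\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
A Jordan frame in a hyperbolic system $(\V,p,e)$ gives every element $x$ a diagonal.
We ask what lies off the diagonal. The frame determines moduli $|x|_{ij}$, for which
the theorems of Ger\v{s}gorin and Ostrowski hold, and cycle sums $\kappa_S(x)$, in
terms of which $p(x)$ has a Leibniz expansion. For a Hermitian matrix, $\kappa_S$ is a
sum over the Hamiltonian cycles on $S$. We show that in a hyperbolic system these
cycles must be replaced by the points $w$ of the Held--Karp polytope of the traveling
salesman problem. Namely, $|\kappa_S(x)|$ is at most a constant times
$\max_w\prod|x|_{ij}^{w_{ij}}$, and every family of numbers obeying these bounds with a
smaller constant occurs. This describes, up to constant factors, all multiaffine real
stable polynomials with constant term one. As consequences, we obtain bounds of the
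exact order for the cumulants of strongly Rayleigh measures and, in each degree
$n\geq6$, a Jordan frame that has no Peirce decomposition in any larger system.
\end{abstract}

\section{Introduction}

Many facts about Hermitian matrices survive when the determinant is replaced by a
hyperbolic polynomial \cite{garding,bgls,renegar}. Recently, Gowda, Jeong, and Shukla
\cite{gjs} introduced Jordan frames in this setting, used them to define the diagonal of
an element, and proved Schur's majorization theorem for it. The present article concerns
the off-diagonal part of an element. We first recall the setting.

\gap
A \emph{hyperbolic system} $(\V,p,e)$ of degree $n$ consists of a finite-dimensional real
vector space $\V$, a form $p$ of degree $n$ on $\V$, and a vector $e$ with $p(e)\neq0$
such that $t\mapsto p(te-x)$ is real-rooted for every $x\in\V$. We always scale $p$ so
that $p(e)=1$. The roots, in decreasing order, form the eigenvalue vector $\lambda(x)$,
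and $\norm{x}:=\norm{\lambda(x)}$ comes from a semi-inner product on $\V$ \cite{bgls}. A
\emph{Jordan frame} is a set of elements with sum $e$, each having eigenvalue vector
$(1,0,\ldots,0)^T$. By \cite{gjs}, it is an orthonormal set $\{c_1,\ldots,c_n\}$, and
$\diag(x):=\sum_i\ip{x}{c_i}c_i$ satisfies $\lambda(\diag(x))\prec\lambda(x)$.

\gap
In a Euclidean Jordan algebra, $x-\diag(x)$ splits into Peirce components $x_{ij}$
\cite{fk}. For a Hermitian matrix $X$, these are the off-diagonal entries, and they
determine the determinant through Leibniz's formula. With $N:=\{1,\ldots,n\}$, it reads
\begin{equation}\label{leibniz}
\det X=\sum_{\pi}\prod_{S\in\pi}\kappa_S,\qquad
\kappa_S=(-1)^{|S|-1}\sum_{\sigma}\prod_{i\in S}X_{i\sigma(i)},
\end{equation}
where $\pi$ runs over the partitions of $N$ and $\sigma$ over the cyclic permutations of
$S$. In particular, $\kappa_{ij}=-|X_{ij}|^2$ and, for $|S|\geq3$,
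\begin{equation}\label{matrix bound}
|\kappa_S|\leq(|S|-1)!\,\max_{\Gamma}\prod_{ij\in\Gamma}|X_{ij}|,
\end{equation}
the maximum being over all \emph{tours} (Hamiltonian cycles) $\Gamma$ on $S$. A hyperbolic
system has no entries. Still, the \emph{cycle sums} $\kappa_S(x)$ can be read off from
the polynomial $p(x+\sum t_ic_i)$, and hence so can the \emph{moduli}
$|x|_{ij}:=\sqrt{-\kappa_{ij}(x)}$. This raises the following question.

\begin{center}
\begin{minipage}{0.85\textwidth}
\emph{Given the moduli of an element relative to a Jordan frame, what can its cycle sums
be? Do they always come from a Peirce decomposition, at least after the system is
enlarged?}
\end{minipage}
\end{center}

The answer involves the linear programming relaxation of the traveling salesman problem
\cite{dfj,hk}. A \emph{fractional tour} on $S$ is a nonnegative weighting $w$ of the pairs
in $S$ that gives weight two to every vertex and weight at least two to every cut. Put
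\[ H_S(a):=\max\Big\{\prod_{ij}a_{ij}^{w_{ij}}: w\text{ is a fractional tour on }S\Big\}. \]
We prove that \emph{the inequalities $|\kappa_S|\leq K\,H_S(|x|)$, $|S|\geq3$, are necessary
when $K$ is a large constant and sufficient when $K$ is a small one}
(Theorem \ref{main}). Thus, if $|x|_{ij}=\delta^{d_{ij}}$ and $\delta\to0$, the largest possible
$|\kappa_N|$ has order $\delta^{L}$. For matrices, $L$ is the length of a shortest tour for
the distances $d_{ij}$. For hyperbolic systems, $L$ is the Held--Karp bound.

\gap
We now indicate the closest earlier work. Cycle sums of matrices were studied by Lin and
Sturmfels \cite{ls} (with a different sign), and as cumulants by Sturmfels and Zwiernik
\cite{sz}. Sinclair \cite{sinclair} relates multilinear cumulants to finite free
convolution and notes that, in the determinantal case, they are supported on Hamiltonian
subgraphs. Alishahi and Barzegar \cite{ab} treat a multiaffine stable polynomial as a
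substitute for a Hermitian matrix and prove a paving theorem for it. Ghosh, Liggett, and
Pemantle \cite{glp} raise the general question of which properties of determinantal
measures follow from stability alone, and prove a multivariate central limit theorem.
Br\"and\'en's criterion \cite{branden} characterizes stability by the global nonnegativity
of certain polynomials; for three variables it amounts to
$|\kappa_{123}|\leq2|x|_{12}|x|_{13}|x|_{23}$. We know of no earlier determination of the
size of the higher cycle sums, and of no earlier appearance of fractional tours in this
question.

\gap
Our results are as follows.
\begin{itemize}
\item The moduli are seminorms and satisfy the theorems of Ostrowski and Ger\v{s}gorin.
The latter was known in Euclidean Jordan algebras \cite{mg}.
\item The cycle sums satisfy $|\kappa_S(x)|\leq K_{|S|}H_S(|x|)$, with explicit constants that
do not depend on the system or its degree.
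\item All of these bounds are attained, simultaneously and independently, up to a factor
depending only on $n$. Our proof does not make this factor explicit.
\item The multivariate matching polynomial of a graph stays stable after adding some
nonzero constant if and only if the graph carries a fractional tour.
\item For $n\geq6$, (\ref{matrix bound}) fails with every constant, and a Jordan frame need not
have a Peirce decomposition in any larger system.
\item The same upper bounds hold for the mixed derivatives of $\log p$ along the hyperbolicity
cone and for the cumulants of strongly Rayleigh measures.
\end{itemize}

\section{Preliminaries}

We write $\lplus:=\{x:\lambda(x)\geq0\}$ for the hyperbolicity cone and $\Lambda_{++}$ for its
interior. The form $p$ is hyperbolic in every direction $d\in\Lambda_{++}$ \cite{garding}.
For $c\in\lplus$, the degree of $s\mapsto p(d+sc)$ does not depend on $d\in\Lambda_{++}$ and equals
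the number of nonzero eigenvalues of $c$ \cite[Proposition 22]{renegar}. A \emph{subsystem} is
obtained by restricting $p$ to a subspace containing $e$.

\gap
A polynomial is \emph{stable} if it does not vanish when all of its variables lie in the
open upper half-plane. It is \emph{multiaffine} if it has degree at most one in each variable.
The \emph{multiaffine part} of a polynomial is the sum of its squarefree terms. We put
\[ \Delta_{ij}f:=\partial_if\,\partial_jf-f\,\partial_i\partial_jf\qquad(i\neq j). \]

\begin{proposition}\label{stable facts}
The following hold.
\begin{itemize}
\item[$(a)$] \textup{\cite{cosw,bb}} Products of stable polynomials are stable. Each of the
following is stable or zero: the multiaffine part of a stable polynomial, the result of giving
one of its variables a real value, and a limit of stable polynomials of bounded degree.
\item[$(b)$] \textup{\cite[Theorem 5.6]{branden}} A nonzero real multiaffine polynomial $f$ is
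stable if and only if $\Delta_{ij}f\geq0$ on $\R^n$ for all $i\neq j$.
\end{itemize}
\end{proposition}

\begin{definition}
A real multiaffine polynomial $F(z)=\sum_{S\subseteq N}m_Sz^S$, where $z^S:=\prod_{i\in S}z_i$, is
\emph{admissible} if it is stable and $m_\emptyset=1$. Its \emph{cycle sums} are
\[ \kappa_S(F):=\Big(\prod_{i\in S}\partial_i\Big)\log F\,\Big|_{z=0}\qquad(\emptyset\neq S\subseteq N). \]
\end{definition}

Equivalently, $m_S=\sum_\pi\prod_{B\in\pi}\kappa_B$, where $\pi$ runs over the partitions of $S$.
So the cycle sums determine $F$, and $\kappa_S$ is a polynomial of degree at most $|S|$ in the
coefficients of $F$. As $-\kappa_{ij}(F)=\Delta_{ij}F(0)\geq0$, we may define the \emph{moduli} of
$F$ to be the numbers $\sqrt{-\kappa_{ij}(F)}$. Since the coefficients are real, $F$ is stable if and
only if its \emph{reversal} $\sum_Sm_St^{N\setminus S}$ is stable.

\gap
Let $F*G$ denote the multiaffine part of $FG$. The derivative defining $\kappa_S$ depends only
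on the multiaffine part of a polynomial. Hence we have the following known fact (compare
\cite{sinclair}): \emph{if $F$ and $G$ are admissible, then so is $F*G$, and}
\begin{equation}\label{additive}
\kappa_S(F*G)=\kappa_S(F)+\kappa_S(G)\qquad(\forall\,S).
\end{equation}
For instance, $F*(1+sz_k)$ is admissible for every real $s$, and its only cycle sum that differs
from that of $F$ is $\kappa_k$.

\gap
An \emph{array} on a finite set $S$ is a family $a=(a_{ij})$ of real numbers indexed by the
unordered pairs in $S$. Inequalities between arrays are entrywise. For $a,w\geq0$, we write
$a^w:=\prod a_{ij}^{w_{ij}}$, with $0^0=1$. Paths and tours are identified with their $0/1$ incidence
arrays.

\begin{definition}
For $|S|\geq2$, the polytope $\PP(S)$ of \emph{fractional tours} consists of all arrays $w\geq0$ on
$S$ such that
\[ \sum_{j\neq i}w_{ij}=2\quad(i\in S),\qquad
\sum_{i\in A,\,j\in S\setminus A}w_{ij}\geq2\quad(\emptyset\neq A\subsetneq S). \]
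For an array $a\geq0$ on a set containing $S$, we let $H_S(a):=\max_{w\in\PP(S)}a^w$.
\end{definition}

The entries of a fractional tour add up to $|S|$. The maximum defining $H_S(a)$ is attained at a
vertex of $\PP(S)$, so $H_S$ is continuous, nondecreasing, and homogeneous of degree $|S|$. We have
$H_{\{i,j\}}(a)=a_{ij}^2$. When $|S|\geq3$, the integer points of $\PP(S)$ are precisely the tours. A
graph is \emph{fractionally Hamiltonian} if some fractional tour on its vertex set is supported on its
edges \cite{su}.

\section{Off-diagonal moduli and a Ger\v{s}gorin-type theorem}

Fix a Jordan frame $\{c_1,\ldots,c_n\}$ in $(\V,p,e)$. For $x\in\V$, let
\[ f_x(t):=p(x+t_1c_1+\cdots+t_nc_n). \]

\begin{proposition}\label{universal}
The polynomial $f_x$ is the reversal of an admissible polynomial $F_x$. Conversely, every admissible
polynomial on $N$ is $F_x$ for some element $x$ and some Jordan frame in a hyperbolic system of degree
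$n$ and dimension $n+1$.
\end{proposition}

\begin{proof}
Since $c_i$ has one nonzero eigenvalue, the second derivative of $p$ along $c_i$ vanishes on
$\Lambda_{++}$, hence on $\V$. So $f_x$ is multiaffine. Its top coefficient does not depend on $x$, and
it equals $1$ because $f_0$ is a multiaffine form of degree $n$ with $f_0(\one)=1$. If all
$\operatorname{Im}t_i>0$, then $\sum(\operatorname{Im}t_i)c_i\in\Lambda_{++}$, and hyperbolicity in this
direction gives $f_x(t)\neq0$.

Conversely, let $F=\sum m_Sz^S$ be admissible, with reversal $f$. On $\R^n\times\R$, put
$p(t,s):=\sum_Sm_Ss^{|S|}t^{N\setminus S}$ and $e:=(\one,0)$. Then $p(t,0)=t_1\cdots t_n$, and
$p(t,s)=s^nf(t/s)$ for $s\neq0$. As $f$ is real and stable, $p$ is hyperbolic in direction $e$. The first
$n$ coordinate vectors form a Jordan frame, and $x=(0,1)$ has $f_x=f$.
\end{proof}

\begin{definition}
The \emph{cycle sums} and the \emph{moduli} of $x$ relative to the frame are
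$\kappa_S(x):=\kappa_S(F_x)$ and $|x|_{ij}:=\sqrt{-\kappa_{ij}(x)}$. We write $|x|$ for the array of moduli.
\end{definition}

Each $\kappa_S(x)$ is a form of degree $|S|$ in $x$. In particular, $|x|_{ij}$ is a seminorm. Since $p(x)$
is the top coefficient of $F_x$, we have $p(x)=\sum_\pi\prod_{S\in\pi}\kappa_S(x)$, as in (\ref{leibniz}).
Also, $F_{x+sc_i}=F_x*(1+sz_i)$. So adding $sc_i$ to $x$ adds $s$ to $\kappa_i$ and leaves the other cycle
sums unchanged. Comparing coefficients in $f_x(\tau\one)=\prod_k(\tau+\lambda_k(x))$, we get
\[ \norm{x}^2=\sum_i\kappa_i(x)^2+2\sum_{i<j}|x|_{ij}^2. \]
Differentiating along $c_i$ gives $\kappa_i(x)=\ip{x}{c_i}$. Thus the numbers $\kappa_i(x)$ are the diagonal
entries of \cite{gjs}.

\begin{example}
For Hermitian matrices with the standard frame, $|X|_{ij}=|X_{ij}|$ and the cycle sums are those of
(\ref{leibniz}). In a Euclidean Jordan algebra, $|x|_{ij}=\norm{x_{ij}}/\sqrt2$, where $x_{ij}$ is the Peirce
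component.
\end{example}

The next result says that one step of Gaussian elimination affects the moduli no more than it does for a
matrix.

\begin{proposition}\label{elimination}
Let $F$ be admissible on $N$, with moduli $a_{ij}$ and $\kappa_k(F)=0$. For $s\in\R$, let $F^s$ be obtained
from $F$ by setting $z_k=s$. Then $F^s$ is admissible on $N\setminus\{k\}$, and
\[ \kappa_i(F^s)=\kappa_i(F)-s\,a_{ik}^2,\qquad
\sqrt{-\kappa_{ij}(F^s)}\leq a_{ij}+|s|\,a_{ik}a_{jk}. \]
\end{proposition}

\begin{proof}
The coefficients of $F^s$ are $m_S+s\,m_{S\cup\{k\}}$. The constant term is $1$, so $F^s$ is admissible by
Proposition \ref{stable facts}. As $\kappa_k=0$, we have $m_{ik}=-a_{ik}^2$ and
$m_{ijk}=\kappa_{ijk}-\kappa_ia_{jk}^2-\kappa_ja_{ik}^2$. This gives the first formula, and also
\[ 0\leq-\kappa_{ij}(F^s)=a_{ij}^2-s\,\kappa_{ijk}(F)+s^2a_{ik}^2a_{jk}^2\qquad(\forall\,s\in\R). \]
Hence $|\kappa_{ijk}(F)|\leq2a_{ij}a_{ik}a_{jk}$, and the stated inequality follows.
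\end{proof}

With this in hand, the classical proof of Ostrowski's inequality \cite{ostrowski} carries over.

\begin{theorem}\label{gershgorin}
\textup{(Ostrowski and Ger\v{s}gorin theorems)}
Let $M$ be the symmetric matrix with $M_{ii}=|\ip{x}{c_i}|$ and $M_{ij}=-|x|_{ij}$. If $M$ is positive definite,
then $|p(x)|\geq\det M$. Moreover, for any $x\in\V$, each eigenvalue $\tau$ of $x$ satisfies
\[ |\tau-\ip{x}{c_i}|\leq\sum_{j\neq i}|x|_{ij}\quad\text{for some }i. \]
\end{theorem}

\begin{proof}
We prove the following by induction on $n$: if $F$ is admissible with moduli $a_{ij}$, and $M$ is positive
definite with $M_{ii}\leq|\kappa_i(F)|$ and $M_{ij}\leq-a_{ij}$, then the top coefficient of $F$ satisfies
$|m_N|\geq\det M$. This is clear for $n=1$. For $n>1$, let $\alpha:=\kappa_n(F)$, so that
$|\alpha|\geq M_{nn}>0$, and let $G:=F*(1-\alpha z_n)$. As $F=G*(1+\alpha z_n)$, the number $m_N$ is $\alpha$
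times the top coefficient of $G^{1/\alpha}$. The Schur complement $M'$ of $M_{nn}$ in $M$ is positive definite,
and
\[ M'_{ii}\leq|\kappa_i(F)|-\frac{a_{in}^2}{|\alpha|},\qquad
M'_{ij}\leq-a_{ij}-\frac{a_{in}a_{jn}}{|\alpha|}. \]
By Proposition \ref{elimination}, the induction hypothesis applies to $G^{1/\alpha}$ and $M'$. So
$|m_N|\geq M_{nn}\det M'=\det M$.

If a real number $\tau$ violates the displayed inequality of the theorem for every $i$, then the matrix $M$
belonging to $x-\tau e$ is strictly diagonally dominant, hence positive definite. Thus $p(x-\tau e)\neq0$.
\end{proof}

\section{Cycle sums and fractional tours}

\subsection{An upper bound}

Eliminating a vertex $k$ lets a pair $ij$ be served by the detour through $k$. The following proposition
records the effect on $H$. Its proof reverses the splitting-off operation of graph theory \cite{lovasz}.

\begin{proposition}\label{detour}
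Let $S=T\cup\{k\}$ with $k\notin T$ and $|T|\geq2$, and let $a>0$ be an array on $S$. For $r>0$, define an array
on $T$ by $a^{(r)}_{ij}:=\max\{a_{ij},\,r\,a_{ik}a_{jk}\}$. Then
\[ \inf_{r>0}\frac{H_T(a^{(r)})}{r}\leq H_S(a). \]
\end{proposition}

\begin{proof}
Let $Q$ be the polytope of pairs $(v,s)$ of arrays on $T$ with $v\in\PP(T)$ and $0\leq s\leq v$. On $Q$, put
\[ \phi:=\sum_{ij}\big[(v_{ij}-s_{ij})\log a_{ij}+s_{ij}\log(a_{ik}a_{jk})\big],\qquad
\psi:=\sum_{ij}s_{ij}-1. \]
Then $\log\big(H_T(a^{(r)})/r\big)=\max_Q(\phi+\psi\log r)$. The equation $\psi=0$ is solvable in $Q$. So, by
linear programming duality, the infimum over $r$ equals the value of $\phi$ at some $(v,s)\in Q$ with $\psi=0$.
Define an array $w\geq0$ on $S$ by
\[ w_{ij}:=v_{ij}-s_{ij},\qquad w_{ik}:=\sum_{j\in T\setminus\{i\}}s_{ij}\qquad(i,j\in T). \]
Then $\phi=\log a^w$, and every vertex of $S$ has $w$-weight two. Every cut of $S$ has a side $A\subseteq T$. If
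$A=T$, the weight of the cut is two. Otherwise, it is at least
\[ \sum_{i\in A,\,j\in T\setminus A}(v_{ij}-s_{ij})+\sum_{i\in A,\,j\in T\setminus A}s_{ij}\geq2. \]
Hence $w\in\PP(S)$ and $\phi\leq\log H_S(a)$.
\end{proof}

For $m\geq2$, let $K_m:=3^{m-2}\big((m-1)!\big)^2$.

\begin{theorem}\label{upper}
If $F$ is admissible with array of moduli $a$, then $|\kappa_S(F)|\leq K_{|S|}H_S(a)$ for all $S$ with $|S|\geq2$.
\end{theorem}

\begin{proof}
We use induction on $|S|$; equality holds when $|S|=2$. Let $S=T\cup\{k\}$ with $|T|=m\geq2$. As $H_S$ is
continuous, it suffices to prove the bound with $a$ replaced by any positive array that dominates the moduli. By
(\ref{additive}), we may assume that $\kappa_k(F)=0$.

The function $g(s):=\kappa_T(F^s)$ is a polynomial in $s$ of degree at most $m$, and $g'(0)=\kappa_S(F)$. Let $r>0$
and $|s|\leq r/m$. By Proposition \ref{elimination}, the moduli of $F^s$ on $T$ are at most $(1+1/m)a^{(r)}$. So, by
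induction,
\[ |g(s)|\leq K_m(1+1/m)^mH_T(a^{(r)})\leq3K_mH_T(a^{(r)}). \]
Bernstein's inequality says that a real polynomial of degree at most $m$ satisfies
$|g'(0)|\leq(m/\rho)\max_{|s|\leq\rho}|g(s)|$. With $\rho=r/m$, we get
$|\kappa_S(F)|\leq3m^2K_m\,H_T(a^{(r)})/r$. Since $K_{m+1}=3m^2K_m$, Proposition \ref{detour} completes the induction.
\end{proof}

\subsection{Perturbing the matching polynomial}

For the converse, we need stable polynomials whose top cycle sum is as large as a given fractional tour allows. By
(\ref{matrix bound}), determinants will not do. We add a constant to the matching polynomial instead.

\gap
Throughout this subsection, $n\geq3$ and $a\geq0$ is an array on $N$. For $U\subseteq N$, let
\[ \mu_U(t):=\sum_{M}\ \prod_{ij\in M}(-a_{ij}^2)\prod_{i\in U\text{ not covered by }M}t_i, \]
where $M$ runs over the matchings in $U$; in particular, $\mu_\emptyset=1$. We abbreviate $U\setminus\{i\}$ to $U-i$.
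Then $\partial_i\mu_U=\mu_{U-i}$, and the identity of Heilmann and Lieb \cite{hl} reads
\begin{equation}\label{paths}
\Delta_{ij}\mu_U=\mu_{U-i}\,\mu_{U-j}-\mu_U\,\mu_{U-i-j}=\sum_{P}\big(a^P\mu_{U\setminus P}\big)^2.
\end{equation}
Here $P$ runs over the paths from $i$ to $j$ in $U$, and $U\setminus P$ is the set of vertices missed by $P$. (To
check this, expand $\mu_U$ and $\mu_{U-j}$ at the vertex $i$. This gives
$\Delta_{ij}\mu_U=a_{ij}^2\mu_{U-i-j}^2+\sum_{k\in U-i-j}a_{ik}^2\Delta_{kj}\mu_{U-i}$, and induction applies.)

\gap
For $a>0$, define
\begin{equation}\label{gamma}
\gamma(a):=\inf\left\{\frac{\Delta_{ij}\mu_N(t)}{|\mu_{N-i-j}(t)|}:\ i\neq j,\ t\in\R^n,\ \mu_{N-i-j}(t)\neq0\right\}.
\end{equation}
Since $\Delta_{ij}(\mu_N+\kappa)=\Delta_{ij}\mu_N-\kappa\,\mu_{N-i-j}$, Proposition \ref{stable facts}$(b)$ shows that
\begin{equation}\label{gamma stable}
\mu_N+\kappa\ \text{ is stable for every real }\kappa\text{ with }|\kappa|\leq\gamma(a).
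\end{equation}
We will bound $\gamma(a)$ from below in three stages. First, $\pm\gamma(a)$ is a critical value of $\mu_N$, and the
Hessian at the critical point yields an array $b$ that satisfies Ptolemy's inequality. Second, on such an array, tours
are almost as good as fractional tours. Third, we enlarge $a$ until it is comparable to the entrywise reciprocal of $b$.

\begin{proposition}\label{critical}
The function $\gamma$ is positive and continuous on positive arrays. For each $a>0$, there is an array $b>0$ such that
the following hold.
\begin{itemize}
\item[$(i)$] $a_{ij}b_{ij}\leq1$ for all $i\neq j$.
\item[$(ii)$] $\gamma(a)\geq a^\Gamma$ for every tour $\Gamma$ on $N$.
\item[$(iii)$] If $a'$ is obtained from $a$ by increasing a single square $a_{ij}^2$ by $s\geq0$, then
$\gamma(a')\leq(1+s\,b_{ij}^2)\,\gamma(a)$.
\item[$(iv)$] $b_{ij}b_{kl}\leq b_{ik}b_{jl}+b_{il}b_{jk}$ for all distinct $i,j,k,l$.
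\end{itemize}
\end{proposition}

\begin{proof}
Fix $i\neq j$ and let $U:=N-i-j$, which is nonempty. By (\ref{paths}), the quotient $q$ in (\ref{gamma}) depends only on
$t_U:=(t_k)_{k\in U}$. Every subset of $U$ is $N\setminus P$ for some path $P$ from $i$ to $j$. Put
$\sigma:=\min_P(a^P)^2>0$ and $Y:=(\sum_{W\subsetneq U}\mu_W^2)^{1/2}\geq1$. Then
\[ q\geq\sigma\Big(|\mu_U|+\frac{Y^2}{|\mu_U|}\Big)\geq\sigma\max\Big\{|\mu_U|,\,Y,\,\frac1{|\mu_U|}\Big\}. \]
Also, $|t_k|=|\mu_{\{k\}}|\leq\max\{|\mu_U|,Y\}$ for $k\in U$. So on a sublevel set of $q$, the vector $t_U$ is bounded
and $|\mu_U|$ is bounded away from zero, locally uniformly in $a$. Hence the infimum in (\ref{gamma}) is attained and
positive, and it depends continuously on $a$.

Now let $i$, $j$, and $t_U^*$ attain the infimum. The polynomial $\mu_{N-j}$ does not involve $t_j$ and is affine in $t_i$
with slope $\mu_U$; the same holds with $i$ and $j$ interchanged. So, for $t_U$ near $t_U^*$, the equations
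$\mu_{N-j}=\mu_{N-i}=0$ determine $t_i$ and $t_j$ as smooth functions of $t_U$. At the resulting points,
$\partial_i\mu_N=\partial_j\mu_N=0$ and, by (\ref{paths}), $|\mu_N|=q$. Let $t^*$ be the point lying over $t_U^*$. As $q$ is
minimal there, the chain rule gives
\[ \partial_k\mu_N(t^*)=0\quad(\forall\,k\in N),\qquad|\mu_N(t^*)|=\gamma(a). \]

In the rest of the proof, $ij$ is an arbitrary pair, $\gamma:=\gamma(a)$, and polynomials are evaluated at $t^*$. We have
$\Delta_{ij}\mu_N=-\mu_N\,\mu_{N-i-j}$. This number is positive, because a path through all of $N$ contributes a positive term
to (\ref{paths}). So we may define $b_{ij}>0$ by
\[ \mu_{N-i-j}=-b_{ij}^2\,\mu_N,\qquad\text{and then}\qquad\Delta_{ij}\mu_N=b_{ij}^2\gamma^2. \]
In particular, the quotient in (\ref{gamma}) equals $\gamma$ at $t^*$ for every pair.

$(i)$ Keeping only the one-edge path in (\ref{paths}), we get $b_{ij}^2\gamma^2\geq a_{ij}^2b_{ij}^4\gamma^2$.

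$(ii)$ Let $ij$ be an edge of $\Gamma$, and let $P$ be the rest of $\Gamma$. Keeping these two paths, we get
\[ \gamma\,|\mu_{N-i-j}|=\Delta_{ij}\mu_N\geq a_{ij}^2\mu_{N-i-j}^2+(a^P)^2\geq2a^\Gamma|\mu_{N-i-j}|. \]

$(iii)$ The entry $a_{ij}$ does not occur in $\mu_{N-i-j}$, and it occurs in (\ref{paths}) only through the one-edge path. So
the quotient for the pair $ij$ at $t^*$ increases by $s\,|\mu_{N-i-j}|=s\,b_{ij}^2\gamma$.

$(iv)$ By (\ref{gamma stable}), the polynomial $h\mapsto\mu_N(t^*+h)-\mu_N(t^*)$ is stable. Its lowest homogeneous part is a
nonzero multiple of $B(h):=\sum_{kl}b_{kl}^2h_kh_l$. By scaling $h$ and taking a limit, $B$ is stable, so $\Delta_{ij}B\geq0$.
Take $h_k=b_{il}b_{jl}$, $h_l=b_{ik}b_{jk}$, and all other coordinates zero. Then
\[ 0\leq\Delta_{ij}B(h)=h_kh_l\big[(b_{ik}b_{jl}+b_{il}b_{jk})^2-b_{ij}^2b_{kl}^2\big]. \qedhere \]
\end{proof}

The next proposition is a multiplicative form of the familiar comparisons between tours, spanning trees, and the
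Held--Karp bound \cite{hk}.

\begin{proposition}\label{ptolemy}
If an array $b>0$ on $N$ satisfies Item $(iv)$ above, then there is a tour $\Gamma$ such that $b^\Gamma\leq n^n\,b^w$ for all
$w\in\PP(N)$.
\end{proposition}

\begin{proof}
On $T:=N-n$, put $d_{ij}:=b_{ij}/(b_{in}b_{jn})$. Item $(iv)$, with $l=n$, is the triangle inequality for $d$. Since each vertex
has weight two,
\begin{equation}\label{inversion}
b^w=\prod_{i\in T}b_{in}^2\ \prod_{ij\subseteq T}d_{ij}^{w_{ij}}\qquad(\forall\,w\in\PP(N)).
\end{equation}
For $\tau>0$, let $k(\tau)$ be the number of components of the graph on $T$ whose edges are the pairs with $d_{ij}\leq\tau$. These
partitions of $T$ are nested, so we can order $T$ in such a way that every component, for every $\tau$, is an interval. Let $P$ be
the path through $T$ in this order, and close it up through $n$ to get a tour $\Gamma$. Two vertices in the same component are at
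distance at most $n\tau$. Hence
\begin{equation}\label{count}
\#\{ij\in P:d_{ij}/n>\tau\}\leq k(\tau)-1.
\end{equation}
Now let $w\in\PP(N)$. The pairs in $T$ have total weight $n-2$. By the vertex and cut conditions, the pairs in a nonempty set
$A\subseteq T$ have total weight at most $|A|-1$. Applying this to the components, we get
\begin{equation}\label{weight}
\sum_{ij\subseteq T,\ d_{ij}>\tau}w_{ij}\geq(n-2)-\big(n-1-k(\tau)\big)=k(\tau)-1.
\end{equation}
Consider the measure with unit masses at the points $\log(d_{ij}/n)$, $ij\in P$, and the measure with masses $w_{ij}$ at the points
$\log d_{ij}$, $ij\subseteq T$. Both have total mass $n-2$. By (\ref{count}) and (\ref{weight}), the second gives at least as much mass
as the first to every half-line $(\log\tau,\infty)$, so its first moment is at least as large. Thus
$d^P\leq n^{n-2}\prod_{ij\subseteq T}d_{ij}^{w_{ij}}$. We finish by applying (\ref{inversion}) to $\Gamma$ and to $w$.
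\end{proof}

\begin{theorem}\label{matching}
For each $n\geq3$, there is $\beta_n>0$ with the following property: if $a\geq0$ is an array on $N$ and $\kappa$ is a real number with
$|\kappa|\leq\beta_nH_N(a)$, then $\mu_N+\kappa$ is stable.
\end{theorem}

\begin{proof}
We first treat fractional tours with positive entries. Suppose $w\in\PP(N)$ has all entries at least $\eta>0$. We claim that
\begin{equation}\label{interior}
\gamma(a)\geq c(\eta)\,a^w\quad(\forall\,a>0),\qquad\text{where }c(\eta):=n^{-n}\Big(\frac{\eta}{4n}\Big)^{n/2}.
\end{equation}
Fix $a>0$, put $\theta:=1/(2n)$, and consider the continuous function
\[ \Phi(u):=\frac{\gamma(u)}{u^{\theta w}}\qquad(u\geq a). \]
Let $R:=\max u_{ij}/a_{ij}$. Then $u^{\theta w}\leq R^{1/2}a^{\theta w}$. On the other hand, Proposition \ref{critical}$(ii)$, applied to a
tour through a pair that attains $R$, gives $\gamma(u)\geq R\min_\Gamma a^\Gamma$. So $\Phi(u)\to\infty$ as $R\to\infty$, and $\Phi$ attains its
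minimum at some $u\geq a$.

Let $b$ be the array that Proposition \ref{critical} attaches to this $u$. Increasing $u_{ij}^2$ by $s>0$ cannot decrease $\Phi$. So Item
$(iii)$ gives
\[ 1+s\,b_{ij}^2\geq\big(1+s/u_{ij}^2\big)^{\theta w_{ij}/2}. \]
Letting $s\to0$, we obtain $u_{ij}^2b_{ij}^2\geq\theta w_{ij}/2\geq\eta/(4n)$ for every pair. Take the tour $\Gamma$ of Proposition
\ref{ptolemy}. By Items $(ii)$ and $(i)$,
\[ \gamma(u)\geq u^\Gamma\geq\Big(\frac{\eta}{4n}\Big)^{n/2}\frac1{b^\Gamma}\geq\frac{c(\eta)}{b^w}\geq c(\eta)\,u^w. \]
Since $\Phi(a)\geq\Phi(u)$ and $u\geq a$, it follows that
\[ \gamma(a)\geq\Phi(u)\,a^{\theta w}\geq c(\eta)\,u^{(1-\theta)w}a^{\theta w}\geq c(\eta)\,a^w. \]
This proves (\ref{interior}).

Next, let $w$ be a vertex of $\PP(N)$; its entries are rational. For $R\geq1$, put
\[ g(R):=\min\{\gamma(a)/a^w:R^{-1}\leq a_{ij}\leq R\text{ for all }i\neq j\}. \]
This function is positive and nonincreasing, and it is semialgebraic by the Tarski--Seidenberg theorem. A positive semialgebraic function
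of one variable satisfies $g(R)\sim g_0R^\alpha$ as $R\to\infty$, for some $g_0>0$ and some rational $\alpha$
\cite[Appendix A.2]{hormander}. Let $\bar w\in\PP(N)$ be the average of all tours; its entries equal $2/(n-1)$. For $0<\eta<1$, the
fractional tour $w':=(1-\eta)w+\eta\bar w$ has all entries at least $\eta/n$. Moreover, $a^{w'}\geq R^{-2n\eta}a^w$ on the box defining
$g(R)$. So (\ref{interior}) gives $g(R)\geq c(\eta/n)R^{-2n\eta}$. As $\eta$ is arbitrary, $\alpha\geq0$, and therefore $\inf g>0$.

As $\PP(N)$ has finitely many vertices, there is $\beta_n>0$ with $\gamma(a)\geq\beta_nH_N(a)$ for all $a>0$. By (\ref{gamma stable}), this
proves the theorem for $a>0$. For $a\geq0$, we add $\varepsilon>0$ to every entry, which does not decrease $H_N$, and let $\varepsilon\to0$.
\end{proof}

\subsection{The range of the cycle sums}

We can now answer the first part of our question.

\begin{theorem}\label{main}
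\textup{(Cycle sums fill a box)}
For each $n\geq3$, there is $\varepsilon_n>0$ such that the following hold. Let $a\geq0$ be an array on $N$, and let $\kappa_S$,
$\emptyset\neq S\subseteq N$, be real numbers with $\kappa_{ij}=-a_{ij}^2$.
\begin{itemize}
\item[$(a)$] If the $\kappa_S$ are the cycle sums of an element relative to a Jordan frame in a hyperbolic system of degree $n$, then
\[ |\kappa_S|\leq K_{|S|}\,H_S(a)\qquad(\forall\,S\text{ with }|S|\geq3). \]
\item[$(b)$] Conversely, the $\kappa_S$ are the cycle sums of such an element, in a system of dimension $n+1$, whenever
\[ |\kappa_S|\leq\varepsilon_n\,H_S(a)\qquad(\forall\,S\text{ with }|S|\geq3). \]
\end{itemize}
Equivalently, the inequalities in $(a)$ are necessary, and those in $(b)$ are sufficient, for the multiaffine polynomial with constant term
one and cycle sums $\kappa_S$ to be stable.
\end{theorem}

\begin{proof}
By Proposition \ref{universal}, it is enough to prove the last statement. Necessity is Theorem \ref{upper}.

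For sufficiency, let $\varepsilon_n:=\min_{3\leq m\leq n}2^{-nm/2}\beta_m$. For $|S|\geq3$, let $M_S$ be the $*$-product of the polynomials
$1-2^{-n}a_{ij}^2z_iz_j$, $ij\subseteq S$. Its reversal on $S$ is the matching polynomial of the array $2^{-n/2}a$ on $S$. Since
$|\kappa_S|\leq\beta_{|S|}H_S(2^{-n/2}a)$, Theorem \ref{matching} shows that $G_S:=M_S+\kappa_Sz^S$ is admissible. By (\ref{additive}), the cycle
sums of $M_S$ are $-2^{-n}a_{ij}^2$ on the pairs in $S$ and zero elsewhere. Those of $G_S$ are the same, except that the one indexed by $S$ is
$\kappa_S$.

Each pair lies in $\nu:=2^{n-2}-1$ sets $S$ with $|S|\geq3$. Form the $*$-product of all the $G_S$, all the polynomials $1+\kappa_iz_i$, and all
the polynomials $1-(1-2^{-n}\nu)a_{ij}^2z_iz_j$. Every factor is admissible. By (\ref{additive}), the product is admissible and has the prescribed
cycle sums.
\end{proof}

Taking $a$ to be the adjacency array of a graph in Theorems \ref{upper} and \ref{matching}, we get the following.

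\begin{corollary}\label{graphs}
Let $\mu$ be the multivariate matching polynomial of a graph on at least three vertices. Then $\mu+\kappa$ is stable for some real
$\kappa\neq0$ if and only if the graph is fractionally Hamiltonian.
\end{corollary}

\begin{example}
The Petersen graph has no Hamiltonian cycle. So every Hermitian matrix whose off-diagonal entries are supported on it has $\kappa_N=0$. But the
graph is cubic and $3$-edge-connected, so the weight $2/3$ on each edge is a fractional tour. Hence some hyperbolic system of degree $10$ contains
an element whose moduli are supported on the Petersen graph and whose cycle sum $\kappa_N$ is nonzero.
\end{example}

\begin{example}\label{prism}
Let $n\geq6$. Join two disjoint triangles by three vertex-disjoint paths, each running from one triangle to the other, so that there are $n$
vertices in all. Let $w$ be $1/2$ on the six triangle edges, $1$ on the $n-3$ path edges, and $0$ elsewhere. Then $w$ is a fractional tour. Indeed,
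a cut that splits both triangles has weight at least two. A cut that splits exactly one triangle must also cross a path. A cut that splits neither
crosses path edges at least twice.

For $0<\delta<1$, let $a$ be $1$ on the path edges, $\delta$ on the triangle edges, and $\delta^4$ on all other pairs. Then
$H_N(a)\geq a^w=\delta^3$. On the other hand, $a^\Gamma\leq\delta^4$ for every tour $\Gamma$. Otherwise, $\Gamma$ would consist of all the path edges
and three triangle edges, and it would cross the cut around a triangle an odd number of times. By Theorem \ref{main}$(b)$, inequality
(\ref{matrix bound}) fails in hyperbolic systems of degree $n$, whatever constant replaces $(n-1)!$.
\end{example}

\begin{remark}
For $3\leq|S|\leq5$, every vertex of $\PP(S)$ is a tour; see \cite{bp}. So (\ref{matrix bound}), with the constant $K_{|S|}$, does hold in all
hyperbolic systems for these $S$, and six is the exact threshold.
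\end{remark}

\section{Peirce decompositions and cumulants}

We turn to the second part of our question. Given a Jordan frame, consider the subspaces
\[ \V_{ij}:=\{y\in\V:\diag(y)=0\text{ and }|y|_{kl}=0\text{ for all pairs }kl\neq ij\}. \]

\begin{definition}
The frame \emph{has a Peirce decomposition} if $\V$ is spanned by $c_1,\ldots,c_n$ together with the subspaces $\V_{ij}$.
\end{definition}

In a Euclidean Jordan algebra, the $\V_{ij}$ are the usual Peirce spaces, so every frame has this property. In general it can fail merely because
$\V$ is too small, as for a generic subspace of symmetric matrices that contains the diagonal ones. One might hope that it can always be restored by
enlarging $\V$. This is not so.

\begin{theorem}\label{peirce}
For every $n\geq6$, there is a hyperbolic system of degree $n$ and dimension $n+1$ with a Jordan frame that has no Peirce decomposition in any
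hyperbolic system containing the given one as a subsystem.
\end{theorem}

\begin{proof}
Let $a$ be the array of Example \ref{prism}. By Theorem \ref{main}$(b)$, some system of dimension $n+1$ contains a Jordan frame and an element $x$
with $\diag(x)=0$, $|x|=a$, and $\kappa_N(x)=\varepsilon_n\delta^3$. These data do not change when we pass to a larger system. Suppose that the frame
has a Peirce decomposition there. Then $x=\sum a_{ij}y_{ij}$, where $y_{ij}\in\V_{ij}$ and $|y_{ij}|_{ij}=1$. For a real array $s$, the element
$\sum s_{ij}y_{ij}$ has moduli $|s_{ij}|$. So, by Theorem \ref{upper}, the polynomial $g(s):=\kappa_N(\sum s_{ij}y_{ij})$ satisfies
\begin{equation}\label{newton}
|g(s)|\leq K_nH_N(s)\qquad(\forall\,s\geq0).
\end{equation}
Every exponent of $g$ lies in $\PP(N)$. If not, there is an array $v$ such that the linear function $\sum v_{ij}w_{ij}$ is larger at some exponent of
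$g$ than anywhere on $\PP(N)$. After a small perturbation of $v$, it also takes distinct values at the exponents of $g$. Then $s_{ij}=R^{v_{ij}}$
violates (\ref{newton}) for large $R$.

The exponents are integer points, hence tours. So $g(s)=\sum_\Gamma g_\Gamma s^\Gamma$. Evaluating (\ref{newton}) at the incidence array of $\Gamma$
gives $|g_\Gamma|\leq K_n$. Therefore
\[ \varepsilon_n\delta^3=g(a)\leq n!\,K_n\,\delta^4, \]
which is false if we choose $\delta<\varepsilon_n/(n!\,K_n)$.
\end{proof}

Our upper bound also applies to systems without a Jordan frame. For positive semidefinite matrices, the Hilbert--Schmidt norm gives
$|\tr(Y_1\cdots Y_m)|\leq\prod_i\sqrt{\tr(Y_iY_{i+1})}$, with indices taken cyclically. Item $(a)$ below is a counterpart of this inequality. In Item
$(b)$, one may take the $X_i$ to be the numbers of points of a strongly Rayleigh process \cite{bbl} in disjoint sets.

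\begin{corollary}\label{cumulants}
Let $m\geq2$ and $S=\{1,\ldots,m\}$.
\begin{itemize}
\item[$(a)$] In any hyperbolic system, for all $y_1,\ldots,y_m\in\lplus$,
\[ \big|D_{y_1}\cdots D_{y_m}\log p\,(e)\big|\leq K_m\max_{w\in\PP(S)}\prod_{ij}\ip{y_i}{y_j}^{w_{ij}/2}, \]
where $D_y$ denotes the derivative along $y$.
\item[$(b)$] If $X_1,\ldots,X_m$ are bounded nonnegative integer random variables whose probability generating polynomial is stable, then their joint
cumulant satisfies
\[ |\operatorname{cum}(X_1,\ldots,X_m)|\leq K_m\max_{w\in\PP(S)}\prod_{ij}|\operatorname{Cov}(X_i,X_j)|^{w_{ij}/2}. \]
\end{itemize}
\end{corollary}

\begin{proof}
For $(a)$, let $G(z):=p(e+\sum z_iy_i)$. This is stable when all $y_i\in\Lambda_{++}$, and hence in general by taking limits. As
$\log p(e+y)=\sum_k\lambda_k(y)-\frac12\norm{y}^2+\cdots$, we have $-\partial_i\partial_j\log G(0)=\ip{y_i}{y_j}$. For $(b)$, let
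$G(z):=\mathbb{E}\prod(1+z_i)^{X_i}$. The substitution $z_i=\exp(u_i)-1$ shows that the derivatives of $\log G$ at $0$ in distinct variables are the joint
cumulants. In both cases, we apply Theorem \ref{upper} to the multiaffine part of $G$.
\end{proof}

\begin{remark}
The bound in Item $(b)$ has the exact order. Take $\kappa_i=1/2$ in Theorem \ref{main}$(b)$, and let $F$ be the resulting admissible polynomial. If the
entries of $a$ are small enough in terms of $n$, then $F(z-\one)$ is close to $\prod(1+z_i)/2$ and so has positive coefficients. It is then the generating
polynomial of a strongly Rayleigh measure with cumulants $\kappa_S$.
\end{remark}

We have not tried to optimize $K_m$. The matrix of all ones shows that it cannot be taken below $(m-1)!$, and the proof of Proposition \ref{elimination}
shows that this value is correct for $m=3$. This suggests the following

\gap
\noindent\textbf{Problem:} Does $|\kappa_S(x)|\leq(|S|-1)!\,H_S(|x|)$ hold for every Jordan frame? Can one take $\beta_n\geq n^{-Cn}$ in Theorem
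\ref{matching}, for an absolute constant $C$?

\end{document}
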